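# A SHORT CONVERGENCE PROOF FOR THE DESCENT SQP ALTERNATING DIRECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that Bnouhachem's descent square quadratic proximal (SQP) alternating direction method converges, for solvable three-block problems with continuous monotone operators. After a change of multiplier, the correction becomes an extragradient step, and the required estimates follow from two algebraic identities. The prediction parameters $\beta_k$ accepted by the method are assumed to satisfy $\sum_k\beta_k^2=\infty$. This is weaker than the positive lower bound used implicitly in the original proof, and an example shows that it cannot be omitted.

**Keywords.** Alternating direction method; Square quadratic proximal method; Extragradient step; Monotone variational inequality; Fejér monotonicity.

## 1. INTRODUCTION

This paper concerns the separable convex program

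$$\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid Ax+By+Cz=b,\ x\in\mathbb R^{n_1}_+,\ y\in\mathbb R^{n_2}_+,\ z\in\mathbb R^{n_3}_+\},\tag{1.1}$$

where $b\in\mathbb R^l$ and the convex functions $\theta_1,\theta_2,\theta_3$ have subgradient maps $f,g,h$. Put $n=n_1+n_2+n_3$, $u=(x,y,z)$, $K=(A\ \ B\ \ C)$ and $F(u)=(f(x),g(y),h(z))$. The optimality system of (1.1), called SVI$_3$, asks for $w^*\in\mathscr W:=\mathbb R^n_+\times\mathbb R^l$ such that

$$(w-w^*)^\top Q(w^*)\ge0\quad\forall w\in\mathscr W,\qquad\text{where}\quad w=\begin{pmatrix}u\\ \lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}F(u)-K^\top\lambda\\ Ku-b\end{pmatrix}.\tag{1.2}$$

For two blocks, the alternating direction method goes back to Glowinski and Marrocco [8]. Splitting methods for SVI$_3$ were given by Peng and Wu [14] and by Cao, Han and Xu [5]. Bnouhachem, Ansari and Al-Homidan [3] added an SQP term, which keeps the predictors positive in the manner of the logarithmic-quadratic term of [1]. Bnouhachem [2] then introduced an inexact, self-adaptive method, whose global convergence is the main result of that paper [2, Theorem 4.2].

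The proof in [2] is the only one we know. It quotes a three-point inequality for the SQP term and applies it to each block. It also bounds the numerator of the step length by six applications of Young's inequality, and uses a further lemma to handle the coupling terms in the correction direction. The general frameworks of [7, 9] do not apply as they stand: [9] requires an exact projection equation for the predictor, and [7] uses Lipschitz kernels and a different correction.

We reprove the theorem by working at an auxiliary point $\hat w^k$ in place of the predictor. The correction direction is exactly $\beta_kQ(\hat w^k)$, as in the extragradient method [13], so the coupling lemma is no longer needed. One exact identity replaces the six Young inequalities, and the factorization of one polynomial replaces the three-point inequality and its blockwise applications. The hypotheses on the data are those of [2]. We also make explicit the condition on $\beta_k$ that the proof in [2] needs, and weaken it (Remark 2.1).

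Several ingredients have earlier sources. The multiplier in $\hat w^k$ has the form of the predictor of Chen and Teboulle [6], and He and Yuan [12] use an auxiliary multiplier to analyze the alternating direction method. Symmetrizing a block triangular matrix is a device found in He, Tao and Yuan [10]. Lemma 3.2 treats part of the SQP term as an approximate normal vector, in the spirit of [4, 15]. The estimate of the correction in Section 4 is the projection and contraction argument of He and coauthors [9, 11], which [2] also uses. Our contribution is the short reduction of the method to that argument.

## 2. THE METHOD

For a symmetric positive definite matrix $M$, write $\|v\|_M^2=v^\top Mv$. The Euclidean projection onto $\mathscr W$ satisfies

$$\|P_{\mathscr W}[v]-w\|^2\le\|w-v\|^2-\|P_{\mathscr W}[v]-v\|^2\qquad\forall v\in\mathbb R^{n+l},\ w\in\mathscr W,\tag{2.1}$$

as one sees coordinate by coordinate. The hypotheses of [2] are the following.

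**Assumption A.** The maps $f,g,h$ are continuous and monotone on their nonnegative orthants.

**Assumption B.** The set $\mathscr W^*$ of solutions of (1.2) is not empty.

The terms of $Q$ involving $K$ form a skew-symmetric linear map. Hence $Q$ is continuous and monotone, and

$$(w-w^*)^\top Q(w)\ge(w-w^*)^\top Q(w^*)\ge0\qquad\forall w\in\mathscr W,\ w^*\in\mathscr W^*.\tag{2.2}$$

Fix $r,s,p>0$ and a positive definite diagonal matrix $H\in\mathbb R^{l\times l}$. Let $D=\operatorname{diag}(rI_{n_1},sI_{n_2},pI_{n_3})$, and split $K^\top HK=L+N+L^\top$, where

$$N=\operatorname{diag}(A^\top HA,\ B^\top HB,\ C^\top HC),\qquad L=\begin{pmatrix}0&0&0\\ B^\top HA&0&0\\ C^\top HA&C^\top HB&0\end{pmatrix}.$$

The following is Algorithm 2.1 of [2] with its three blocks stacked, including the relaxation factor $\gamma$ of [2, Section 4]. Powers and products of vectors are taken componentwise.

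**Algorithm 2.1.**

**Step 0.** *Initialization.* Choose $\mu,\eta,\sigma\in(0,1)$, $\gamma\in(0,2)$, $\rho>0$, $\tau>1$ and $w^0\in\mathbb R^n_{++}\times\mathbb R^l$. Start with $k=0$ and the parameter value

$$\bar\beta=\frac{1-\eta}{10\|H\|}\min\left\{\frac r{\|A\|^2},\frac s{\|B\|^2},\frac p{\|C\|^2}\right\}.$$

**Step 1.** *Prediction.* Find $\tilde w^k=(\tilde u^k,\tilde\lambda^k)\in\mathbb R^n_{++}\times\mathbb R^l$ such that, with $e^k=u^k-\tilde u^k$,

$$\beta_k\Big(F(\tilde u^k)-K^\top[\lambda^k-H(Ku^k-b)]-Le^k\Big)+D\Big[-\tfrac12e^k+\mu\big(u^k-(u^k)^{3/2}(\tilde u^k)^{-1/2}\big)\Big]=\xi^k,\tag{2.3}$$

$$\tilde\lambda^k=\lambda^k-H(K\tilde u^k-b).\tag{2.4}$$

Here $\xi^k=\beta_k[F(\tilde u^k)-F(u^k)+\rho Ne^k]$, and $\beta_k\in(0,\bar\beta]$ must be such that

$$\|\xi^k_x\|\le\tfrac{\eta r}2\|e^k_x\|,\qquad\|\xi^k_y\|\le\tfrac{\eta s}2\|e^k_y\|,\qquad\|\xi^k_z\|\le\tfrac{\eta p}2\|e^k_z\|.\tag{2.5}$$

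**Step 2.** *Stopping test.* Stop if $\tilde w^k=w^k$. (A positive tolerance, as in [2], only truncates the sequence.)

**Step 3.** *Correction.* Set

$$w^{k+1}=(1-\sigma)w^k+\sigma P_{\mathscr W}[w^k-\gamma\alpha_kd_2^k],\qquad\alpha_k=\varphi_k/\|d_1^k\|^2,\tag{2.6}$$

where

$$d_1^k=\begin{pmatrix}\frac{1+\mu}2De^k+\beta_kLe^k+\xi^k\\ \beta_kH^{-1}(\lambda^k-\tilde\lambda^k)\end{pmatrix},\qquad d_2^k=\beta_k\begin{pmatrix}F(\tilde u^k)-K^\top\tilde\lambda^k+K^\top HKe^k\\ K\tilde u^k-b\end{pmatrix},$$

$$\varphi_k=(w^k-\tilde w^k)^\top d_1^k-\tfrac\mu2\|e^k\|_D^2+\beta_k(\lambda^k-\tilde\lambda^k)^\top Ke^k.$$

**Step 4.** *Adjustment.* The next iteration starts from the parameter $\min\{\bar\beta,\tau\beta_k\}$ if (2.5) holds with $1/2$ in place of $\eta$, and from $\beta_k$ otherwise. Increase $k$ by one and return to Step 1.

**Remark 2.1.** We prove convergence whenever

$$\sum_{k=0}^\infty\beta_k^2=\infty.\tag{2.7}$$

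This covers everything established in [2]. If the parameter is changed only by Step 4, then $\beta_k=\bar\beta$ for all $k$, and (2.7) is automatic. If Step 1 may lower the parameter to achieve (2.5), then the proof in [2] needs $\inf_k\beta_k>0$, although this is not stated there. Indeed, the constant $\alpha_1$ of [2, Theorem 2.1] must be independent of $k$, and it comes from a matrix with the diagonal block $\frac12\beta_kH^{-1}$. Section 5 shows that, on this second reading, Assumptions A and B alone do not imply convergence.

## 3. BASIC RESULTS

Define the auxiliary point

$$\hat w^k=(\tilde u^k,\hat\lambda^k)\in\mathscr W,\qquad\hat\lambda^k:=\lambda^k-H(Ku^k-b)=\tilde\lambda^k-HKe^k.$$

Since $\tilde w^k-\hat w^k=(0,HKe^k)$, the formulas of Step 3 become

$$d_2^k=\beta_kQ(\hat w^k),\qquad\varphi_k=(w^k-\hat w^k)^\top d_1^k-\tfrac\mu2\|e^k\|_D^2.\tag{3.1}$$

We omit the index $k$ in the proofs of the next two lemmas, except on $w^k$ and $\hat w^k$.

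**Lemma 3.1.** *There is a constant $\kappa>0$, independent of $k$, such that*

$$\beta_k\|w^k-\hat w^k\|^2+\|d_1^k\|^2\le\kappa\varphi_k.\tag{3.2}$$

*Proof.* Let $q=Ku-b$ and $\tilde q=K\tilde u-b$. Then $w^k-\hat w^k=(e,Hq)$, and the last block of $d_1$ is $\beta\tilde q$. Also $Ke=q-\tilde q$, so $2e^\top Le=\|q-\tilde q\|_H^2-e^\top Ne$. Thus (3.1) gives

$$\begin{aligned}2\varphi&=\|e\|_D^2+2e^\top\xi+2\beta e^\top Le+2\beta q^\top H\tilde q\\&=\|e\|_D^2+2e^\top\xi-\beta e^\top Ne+\beta\|q\|_H^2+\beta\|\tilde q\|_H^2.\end{aligned}$$

We have $2e^\top\xi\ge-\eta\|e\|_D^2$ by (2.5), and $\beta e^\top Ne\le\frac{1-\eta}{10}\|e\|_D^2$ because $\beta\le\bar\beta$. Hence

$$2\varphi\ge\tfrac9{10}(1-\eta)\|e\|_D^2+\beta\|q\|_H^2+\beta\|\tilde q\|_H^2.\tag{3.3}$$

By (2.5) and $\beta\le\bar\beta$, the first block of $d_1$ has norm at most a fixed multiple of $\|e\|$. The left side of (3.2) is therefore at most a fixed multiple of $\|e\|^2+\beta\|q\|^2+\beta\|\tilde q\|^2$, and (3.3) finishes the proof. $\square$

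**Lemma 3.2.** *For every $w\in\mathscr W$,*

$$(w-\hat w^k)^\top d_2^k\ge\varphi_k+(w-w^k)^\top d_1^k.\tag{3.4}$$

*Proof.* Equations (2.3) and (2.4) say that

$$d_2-d_1=\big(\tfrac\mu2D\nu,\ 0\big),\qquad\nu:=2u^{3/2}\tilde u^{-1/2}-3u+\tilde u.$$

For a coordinate $j$, put $a=\sqrt{u_j}$ and $c=\sqrt{\tilde u_j}$. Then

$$\tilde u_j\nu_j=2a^3c-3a^2c^2+c^4=(a-c)^2(2ac+c^2),$$

which lies between $0$ and $(a-c)^2(a+c)^2=e_j^2$. So $\nu\ge0$, and for $w\in\mathscr W$,

$$(w-\hat w^k)^\top(d_2-d_1)\ge-\tfrac\mu2\tilde u^\top D\nu\ge-\tfrac\mu2\|e\|_D^2.$$

By the formula for $\varphi$ in (3.1), this is (3.4). $\square$

**Remark 3.1.** If $d_1^k=0$, then $\varphi_k\le0$ by (3.1), so (3.2) gives $w^k=\hat w^k$ and hence $w^k=\tilde w^k$. Thus $\alpha_k$ is defined whenever Step 3 is reached. If the method stops, then $\hat w^k=w^k$, $d_1^k=0$ and $\varphi_k=0$, so (3.4) shows that $w^k\in\mathscr W^*$.

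## 4. THE CONVERGENCE OF THE METHOD

**Theorem 4.1.** *Let Assumptions A and B hold, and let $\{w^k\}$ be an infinite sequence generated by Algorithm 2.1. Suppose that $\sum_k\beta_k^2=\infty$, as is the case when $\inf_k\beta_k>0$. Then $\{w^k\}$ converges to a solution of SVI$_3$.*

*Proof.* Let $w^*\in\mathscr W^*$. By (3.2), $\alpha_k\ge1/\kappa$. Put $t=\gamma\alpha_k$, $\bar w=P_{\mathscr W}[w^k-td_2^k]$ and

$$\Phi(w)=\|w-w^k\|^2+2t(w-\hat w^k)^\top d_2^k.$$

This function differs from $\|w-(w^k-td_2^k)\|^2$ by a constant, so (2.1) gives $\|\bar w-w^*\|^2\le\Phi(w^*)-\Phi(\bar w)$. Since $d_2^k=\beta_kQ(\hat w^k)$, (2.2) gives $\Phi(w^*)\le\|w^k-w^*\|^2$. By (3.4) and completion of the square,

$$\Phi(\bar w)\ge\|\bar w-w^k\|^2+2t(\bar w-w^k)^\top d_1^k+2t\varphi_k\ge2t\varphi_k-t^2\|d_1^k\|^2=\gamma(2-\gamma)\alpha_k\varphi_k.$$

Using (2.6) and the convexity of the squared norm, we obtain

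$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\frac{\sigma\gamma(2-\gamma)}\kappa\,\varphi_k.\tag{4.1}$$

Hence $\{w^k\}$ is bounded and $\sum_k\varphi_k<\infty$. Because $\sum_k\beta_k^2=\infty$, there is a subsequence along which $\varphi_k/\beta_k^2\to0$ and $w^k\to w^\infty\in\mathscr W$. Along it, (3.2) and $\beta_k\le\bar\beta$ give $d_1^k/\beta_k\to0$ and $\hat w^k\to w^\infty$. Dividing (3.4) by $\beta_k$ and using $\varphi_k\ge0$, we have

$$(w-\hat w^k)^\top Q(\hat w^k)\ge(w-w^k)^\top d_1^k/\beta_k\qquad\forall w\in\mathscr W.$$

In the limit, $(w-w^\infty)^\top Q(w^\infty)\ge0$ for all $w\in\mathscr W$, so $w^\infty\in\mathscr W^*$. By (4.1) with $w^*=w^\infty$, the sequence $\|w^k-w^\infty\|$ is nonincreasing. It tends to zero along a subsequence, and therefore tends to zero. $\square$

**Remark 4.1.** Suppose that $\inf_k\beta_k>0$. Since $w^k-\tilde w^k=(e,H\tilde q)$, inequality (3.3) bounds $\varphi_k$ below by a fixed positive multiple of $\|w^k-\tilde w^k\|^2$. So (4.1) also yields a contraction inequality of the form stated in [2, Theorem 4.1].

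**Remark 4.2.** The proof works for any number of blocks. The number $10$ in $\bar\beta$ may be replaced by any $m>1$, in which case the factor $9/10$ in (3.3) becomes $1-1/m$.

## 5. AN EXAMPLE

This section is not part of the proof of Theorem 4.1. It shows that (2.7) cannot be omitted, whatever rule is used to lower $\beta_k$ in Step 1. Consider

$$\min\{\tfrac23x_1^{3/2}+y_1\mid x_2+y_2+z=3,\ x,y\in\mathbb R^2_+,\ z\in\mathbb R_+\}.$$

Here $f(x)=(\sqrt{x_1},0)$, $g(y)=(1,0)$ and $h(z)=0$. Assumptions A and B hold, and every solution has $y_1=0$. Take $H=r=s=p=\gamma=1$ and $\mu=\eta=\frac12$, and start from

$$x^0=(1,1),\qquad y^0=(5,1),\qquad z^0=1,\qquad\lambda^0=0.$$

Suppose that $(x_2^k,y_2^k,z^k,\lambda^k)=(1,1,1,0)$. Then (2.3) requires $\tilde x_2^k$, $\tilde y_2^k$ and $\tilde z^k$, in turn, to solve

$$(\rho\beta_k+\tfrac12)(v-1)+\tfrac12(1-v^{-1/2})=0,$$

whose only root is $v=1$. So $\tilde\lambda^k=0$, the four corresponding entries of $d_2^k$ vanish, and these four coordinates never move.

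Put $a=\sqrt{x_1^k}$ and $c=\sqrt{\tilde x_1^k}$. The first equation of (2.3) is

$$2\beta_ka=a^3/c-c^2.$$

It has a unique positive root $c$, and $c<a$, so the method never stops. The equation for $\tilde y_1^k$ likewise has a unique positive root. As $\xi_y^k$ and $\xi_z^k$ vanish, (2.5) reduces to $\beta_k\le(a+c)/4$. Thus every sufficiently small $\beta_k$ is admissible, and every admissible $\beta_k$ is at most $a/2$. The latter bound gives $a^3/c\le2a^2$, that is, $c\ge a/2$.

Next, $d_1^k=(\frac34e^k+\xi^k,0)$ has norm at least $\frac12\|e^k\|$, while $\varphi_k\le\|e^k\|\,\|d_1^k\|$. Hence $\alpha_k\le2$ and $t_k:=\alpha_k\beta_k\le a$. In particular $t_kc\le a^2$, so the projection in (2.6) does not alter the first coordinate, and

$$x_1^{k+1}=a^2-\sigma t_kc\le(a-\sigma t_k/4)^2.$$

Taking square roots and summing gives $\sigma\sum_kt_k\le4$. Since $y_1^{k+1}\ge y_1^k-\sigma t_k$, it follows that $y_1^k\ge1$ for all $k$. No admissible choice of parameters leads to convergence to a solution.

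## 6. THE CONCLUSION

At the auxiliary point $\hat w^k$, the correction of the descent SQP alternating direction method is an extragradient step. This reduces the convergence theorem of [2] to two elementary lemmas and one projection estimate. The proof uses Assumptions A and B together with $\sum_k\beta_k^2=\infty$, which is weaker than the parameter bound needed in the original argument.

## REFERENCES

[1] A. Auslender, M. Teboulle, S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, Comput. Optim. Appl. 12 (1999), 31-40.

[2] A. Bnouhachem, A descent SQP alternating direction method for minimizing the sum of three convex functions, J. Nonlinear Var. Anal. 4 (2020), 469-482.

[3] A. Bnouhachem, Q.H. Ansari, S. Al-Homidan, SQP alternating direction method for structured variational inequalities, J. Nonlinear Convex Anal. 19 (2018), 461-476.

[4] R.S. Burachik, B.F. Svaiter, A relative error tolerance for a family of generalized proximal point methods, Math. Oper. Res. 26 (2001), 816-831.

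[5] C. Cao, D.R. Han, L.L. Xu, A new partial splitting augmented Lagrangian method for minimizing the sum of three convex functions, Appl. Math. Comput. 219 (2013), 5449-5457.

[6] G. Chen, M. Teboulle, A proximal-based decomposition method for convex minimization problems, Math. Program. 64 (1994), 81-101.

[7] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199-2226; arXiv:1908.07449.

[8] R. Glowinski, A. Marrocco, Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires, RAIRO Anal. Numér. 9 (1975), no. R2, 41-76.

[9] B.S. He, L.Z. Liao, X. Wang, Proximal-like contraction methods for monotone variational inequalities in a unified framework, I and II, Comput. Optim. Appl. 51 (2012), 649-679 and 681-708.

[10] B.S. He, M. Tao, X.M. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, SIAM J. Optim. 22 (2012), 313-340.

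[11] B.S. He, X. Wang, J.F. Yang, A comparison of different contraction methods for monotone variational inequalities, J. Comput. Math. 27 (2009), 459-473.

[12] B.S. He, X.M. Yuan, On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method, SIAM J. Numer. Anal. 50 (2012), 700-709.

[13] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747-756.

[14] Z. Peng, D.H. Wu, A partial parallel splitting augmented Lagrangian method for solving constrained matrix optimization problems, Comput. Math. Appl. 60 (2010), 1515-1524.

[15] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323-345.
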